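\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\NNF}[3]{\mathrm{NNF}_{#1}^{#2\rightarrow #3}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Expression of Fractals as Preimages Under a Single ReLU Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-th set generated by an Iterated Function System (IFS) typically has exponentially many pieces. Dym, Sober and Daubechies proved that, for a totally disconnected affine IFS with a polyhedral initial set, it is nevertheless described exactly by a ReLU network of constant width and depth $\mathcal{O}(k)$. We give a simpler proof of this theorem. One formula defines a map $F$ on a half-space of one dimension higher, such that applying the IFS amounts to taking a preimage under $F$. The required function is then, up to sign, the last coordinate of $F^k$. The map $F$ is one ReLU layer followed by a minimum, and the resulting network is both narrower and shallower than the original one. The same formula gives the companion theorem for just touching IFS.
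\end{abstract}

\bigskip
Deep ReLU networks can express functions whose number of linear regions is exponential in the number of parameters \cite{telgarsky}. Self-similarity is a natural source of such functions. Dym, Sober and Daubechies \cite{dsd} showed that the $k$-th set $C_k$ generated by a totally disconnected affine Iterated Function System (IFS) is exactly the set on which a network of fixed width and depth $\mathcal{O}(k)$ is non-negative. Slightly earlier, Malach and Shalev-Shwartz \cite{mss} obtained a similar statement when the initial set is a cube and points near the boundary of $C_k$ are excluded. Later work treats refinable functions \cite{refinable,gb} and Cantor-like sets in very narrow networks \cite{bournez}.

The proof in \cite{dsd} has four parts. One network tests membership in $C_1$. A second network $T$ inverts the IFS on $C_1$, by passing each inverse map through a four-stage gate and summing the results. A lemma characterizes $C_k$ through the orbits of $T$. Finally, the two networks are run side by side, with a running minimum that records the test at every point of the orbit. The gates can be avoided by triangulating and invoking the general representation theorem for piecewise linear functions (see \cite{arora} and \cite[Remark 2.1]{gb}). However, this moves the work into those results, gives up the explicit constants, and leaves the other three parts in place.

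In this paper we replace the four parts by a single map and a single identity. We add to each inverse map a penalty for using it outside its piece of $C_1$, and take the coordinatewise minimum. On $C_1$ the minimum selects the correct inverse, so no gates are needed. We take this minimum in $\RR^{d+1}$, and then the same penalty lifts every point outside $C_1$ off the hyperplane $\RR^d$, to which it never returns. Hence there is no second network, and only the end of the orbit is examined. The proof uses nothing beyond the boundedness of continuous functions on compact sets.

The ingredients have well-known sources. Running an IFS backwards and watching which points escape is classical \cite{barnsley}, and underlies both \cite{dsd} and \cite{mss}. In particular, each block of the network in \cite{mss} folds the copies of the fractal together and discards the other points. Our last coordinate takes over the role of the running minimum in \cite{dsd}, and an error register also appears in \cite{bournez}. The formula for our map is modelled on the McShane--Whitney extension of Lipschitz functions \cite{mcshane,whitney}, which is used for network interpolation of finite data in \cite[Section 4.2]{jentzen}. In place of the distance we use the sum of violated constraints, a standard exact penalty \cite{zangwill} which is also a known way to recognize polyhedra by networks (e.g., \cite[Lemma 5.1]{salzer}). Our contribution is the observation that one such minimum performs the inversion, the test and the record keeping together.

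\section{Problem setup and main results}
We work in the setting of \cite{dsd}. Theorem numbers and constants quoted from that paper refer to its arXiv version.

\subsection{Neural network notation}
Fix an arbitrary compact set of inputs $\K\subset\RR^d$. The function $\relu(u)=\max\{u,0\}$, minima and inequalities are all applied to vectors coordinatewise.

\begin{Definition}[NNF]
A function belongs to $\NNF{W,L}{d}{1}$ if it agrees on $\K$ with
\[
\eta_L\circ\relu\circ\eta_{L-1}\circ\cdots\circ\relu\circ\eta_0:\RR^d\to\RR,
\]
where the $\eta_i$ are affine maps between spaces of dimension at most $W$. We call $W$ the \emph{width} and $L$ the \emph{depth}.
\end{Definition}

\subsection{Iterated Function Systems}
An IFS is a finite family of contractions $f_1,\ldots,f_J$ of $\RR^d$. It acts on sets through the \emph{Hutchinson operator} $H(A)=\bigcup_{j}f_jA$.

\begin{Definition}[Nice sets]
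A bounded set $A$ is \emph{nice} if $f_1A,\ldots,f_JA$ are pairwise disjoint subsets of $A$. An IFS with a nice compact set is called \emph{totally disconnected}, and one with a nice open set is called \emph{just touching}.
\end{Definition}

For example, $[0,1]$ is nice for the maps $x/3$ and $(x+2)/3$, which generate the Cantor set.

We write a union of $p$ compact convex polytopes as
\begin{equation}\label{eq:C}
C=\bigcup_{r=1}^{p}\{x\in\RR^d \mid a_{r1}(x)\le0,\ldots,a_{rm}(x)\le0\},
\end{equation}
with affine functions $a_{rs}$. The polytopes may overlap or have empty interior. We take $m\ge d+1$. This costs nothing, since a non-empty bounded polytope cannot be defined by fewer inequalities.

\subsection{Main results}
\begin{Definition}
A \emph{CPwL indicator function} of a compact set $C$ is a continuous piecewise linear function which is non-negative on $C$ and negative elsewhere.
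\end{Definition}

The following is Theorem 1 of \cite{dsd}, with smaller constants.

\begin{Theorem}\label{thm:main}
Let $f_1,\ldots,f_J$ be an IFS of invertible affine maps of $\RR^d$, and let $C_0$ be a nice compact set of the form \eqref{eq:C}. Set
\begin{equation}\label{eq:constants}
W_0=Jpm+d+1,\qquad L_0=\lceil\log_2(Jp)\rceil+1 .
\end{equation}
Then for every $k\ge1$ the set $C_k=H^kC_0$ has a CPwL indicator function $\varphi_k\in\NNF{W_0,L_0k}{d}{1}$.
\end{Theorem}

In this notation the constants of \cite{dsd} are $2Jpm+Jd$ and $\lceil\log_2(Jp)\rceil+\lceil\log_2m\rceil+2$. For the Cantor set, width $10$ and depth $4k$ become width $6$ and depth $2k$. Our $\varphi_k$ vanishes on $C_k$, so $\relu(1+n\varphi_k)$ decreases to the usual indicator function $\chi_{C_k}$ as $n\to\infty$.

The same construction yields Theorem 2 of \cite{dsd}, without the assumption made there that the polytopes are disjoint.

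\begin{Theorem}\label{thm:open}
Let $f_1,\ldots,f_J$ be an IFS of invertible affine maps of $\RR^d$, and let $U_0$ be a nice open set of the form \eqref{eq:C} with strict inequalities. Then for every $k\ge1$ there are $\psi_n\in\NNF{W_0,L_0k+1}{d}{1}$ which converge to the indicator function of $U_k=H^kU_0$ pointwise and in $L^q(\K)$ for all $1\le q<\infty$.
\end{Theorem}

Section~\ref{sec:prelim} recalls two elementary network operations, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Theorem~\ref{thm:open} is proved in Appendix~\ref{app:proofs}, and Appendix~\ref{app:example} works out an example.

\section{Theoretical preliminaries}\label{sec:prelim}
Call a quantity \emph{available} at a layer if, for inputs in $\K$, it is an affine function of the outputs of that layer. The input counts as layer zero. If $u$ is available, then one neuron of the next layer can compute $\relu(u)$. The following two operations are standard (cf.\ \cite{arora,dsd}).

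\textbf{Copying:} An available scalar $u$ is bounded on $\K$, so $u=\relu(u+b)-b$ for a large constant $b$. Thus one neuron keeps $u$ available at the next layer.

\textbf{Minimum:} Since $\min\{u,v\}=u-\relu(u-v)$, two neurons make the minimum of two available scalars available at the next layer. Given $N$ scalars, we pair them up, copy the unpaired one if there is one, and repeat. Their minimum is available after $\lceil\log_2N\rceil$ layers of at most $N$ neurons each.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $X=\RR^d\times[0,\infty)$. We call $h(x,t)=t$ the \emph{height} of a point of $X$, and identify $\RR^d$ with the set of points of height zero. We first construct a map $F:X\to X$ whose preimages reproduce $H$, and then iterate it.

\subsection{Construction of $F$}
For $C$ as in \eqref{eq:C}, the continuous function
\[
\rho(x)=\min_{1\le r\le p}\ \sum_{s=1}^m\relu(a_{rs}(x))
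\]
is zero on $C$ and positive elsewhere. With $\one=(1,\ldots,1)\in\RR^{d+1}$ and $\lambda>0$, define
\begin{equation}\label{eq:F}
\boxed{\;F(x,t)=\min_{1\le i\le J}\Big\{(f_i^{-1}x,\,t)+\lambda\,\rho(f_i^{-1}x)\,\one\Big\}.\;}
\end{equation}

\begin{Lemma}\label{lem:preimage}
If $f_1C,\ldots,f_JC$ are pairwise disjoint and $\lambda$ is large enough, then $F$ maps $X$ to $X$ and
\[
F^{-1}(A)=H(A\cap C)\qquad\text{for every }A\subseteq\RR^d .
\]
\end{Lemma}

\begin{proof}
For $i\ne j$ the function $\rho\circ f_i^{-1}$ is positive on the compact set $f_jC$, because this set misses $f_iC$. So for large $\lambda$,
\begin{equation}\label{eq:lambda}
\lambda\,\rho(f_i^{-1}x)\ \ge\ \|f_i^{-1}x-f_j^{-1}x\|_\infty\qquad\text{for all } i\ne j \text{ and } x\in f_jC .
\end{equation}
The height of $F(x,t)$ is $t+\lambda\min_i\rho(f_i^{-1}x)\ge0$. It is zero exactly when $t=0$ and $x\in f_jC$ for some $j$. In that case the $j$-th vector in \eqref{eq:F} equals $(f_j^{-1}x,0)$, and by \eqref{eq:lambda} the other vectors are at least as large in every coordinate, so $F(x,0)=(f_j^{-1}x,0)$. Therefore
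\[
F^{-1}(A)=\bigcup_j\{x\in f_jC\mid f_j^{-1}x\in A\}=H(A\cap C).\qedhere
\]
\end{proof}

\subsection{Construction of $\varphi_k$ as NNF}\label{sub:net}
Apply Lemma~\ref{lem:preimage} with $C=C_0$. Since $H(C_0)\subseteq C_0$, every $C_k$ lies in $C_0$, and we get
\[
F^{-1}(\RR^d)=C_1,\qquad F^{-1}(C_k)=C_{k+1}.
\]
Thus $C_k$ is the preimage of $\RR^d$ under $F^k$. In other words,
\begin{equation}\label{eq:phi}
\varphi_k(x)=-h\big(F^k(x,0)\big)
\end{equation}
is zero on $C_k$ and negative elsewhere.

It remains to count neurons. Written out, $F(x,t)$ is the minimum of the $Jp$ vectors
\[
(f_i^{-1}x,\,t)+\lambda\sum_{s=1}^m\relu\big(a_{rs}(f_i^{-1}x)\big)\,\one,
\qquad 1\le i\le J,\quad 1\le r\le p .
\]
If $(x,t)$ is available, then one layer makes all these vectors available: $Jpm$ neurons compute the displayed ReLUs, and $d+1$ neurons copy $(x,t)$. Their minimum takes $\lceil\log_2(Jp)\rceil$ further layers of at most $Jp(d+1)\le Jpm$ neurons. Each of the $k$ applications of $F$ in \eqref{eq:phi} therefore takes $L_0$ layers of width at most $W_0$, and $\varphi_k\in\NNF{W_0,L_0k}{d}{1}$. \qed

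\medskip
As in \cite{dsd}, the network is recurrent: with a common shift $b$ for all copies, its $k$ blocks are identical. If we copy by $u=\relu(u)-\relu(-u)$ instead, the width at most doubles, the weights of the block depend on neither $k$ nor $\K$, and the network equals $\varphi_k$ on all of $\RR^d$.

\section{Future work}
Disjointness entered the proof only through \eqref{eq:lambda}. No $\lambda$ satisfies this inequality when two images of $C$ meet at a point where the inverse maps differ, which is why our method gives only an approximation in the just touching case. For some lattice examples, including the Sierpi\'nski triangle, there are networks of fixed width and depth $\mathcal{O}(k)$ which are positive exactly on $U_k$ \cite[Example 2.4]{gb}. It would be interesting to know whether a formula as short as \eqref{eq:F} achieves this for every IFS in Theorem~\ref{thm:open}.

\appendix
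\section{Additional proofs}\label{app:proofs}
\paragraph{Proof of Theorem~\ref{thm:open}.}
Replace each inequality $a_{rs}<0$ defining $U_0$ by $a_{rs}+1/n\le0$. This gives compact sets $D_n$ of the form \eqref{eq:C} which increase to $U_0$. The images $f_jD_n\subseteq f_jU_0$ are pairwise disjoint. Lemma~\ref{lem:preimage} does not require $H(C)\subseteq C$, so it applies to $C=D_n$ and gives a map $F_n$. By the count in Section~\ref{sub:net}, the non-negative function $g_n(x)=h(F_n^k(x,0))$ belongs to $\NNF{W_0,L_0k}{d}{1}$.

Applying the lemma $k$ times, we see that $g_n(x)=0$ exactly when there are $j_1,\ldots,j_k$ such that the $k$ points
\[
f_{j_1}^{-1}x,\quad f_{j_2}^{-1}f_{j_1}^{-1}x,\quad\ldots,\quad f_{j_k}^{-1}\cdots f_{j_1}^{-1}x
\]
all lie in $D_n$. With $U_0$ in place of $D_n$ this condition describes $U_k$, because $H(U_0)\subseteq U_0$. Hence the zero sets of the $g_n$ increase to $U_k$.

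In particular, $g_n$ is positive on the compact set $[-n,n]^d\setminus U_k$. Choose $M_n>0$ with $M_ng_n\ge1$ on that set, and put
\[
\psi_n=\relu(1-M_ng_n)\in\NNF{W_0,L_0k+1}{d}{1}.
\]
For each $x\in\RR^d$ we have $\psi_n(x)=\chi_{U_k}(x)$ once $n$ is large. Since $0\le\psi_n\le1$, dominated convergence gives convergence in $L^q(\K)$. \qed

\section{An IFS example}\label{app:example}
\textbf{The Cantor set:} Here $C_0=[0,1]$, the inverse maps are $3x$ and $3x-2$, and $\rho(x)=\relu(-x)+\relu(x-1)$. Inequality \eqref{eq:lambda} holds with $\lambda=2$, so
\[
F(x,t)=\min\big\{(3x,t)+2\rho(3x)\one,\ \ (3x-2,t)+2\rho(3x-2)\one\big\}.
\]
The point $2/9$, which lies in every $C_k$, moves along $2/9,\,2/3,\,0,\,0,\ldots$ at height zero. The midpoint of the first gap rises, as $F^k(1/2,0)=(1/2,k)$.

This example also shows why we add a coordinate. A continuous $T:\RR\to\RR$ which inverts the IFS on $C_1$ has $T(1/3)=1$ and $T(2/3)=0$. It therefore takes the value $T(2/9)=2/3$ somewhere in the gap $(1/3,2/3)$, and no function of $T^k(x)$ alone can decide whether $x\in C_k$.

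\end{document}
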